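# On the Width–Degree Law of Tensor-Power Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-power (TP) recurrent model updates $m$ hidden units by a polynomial of degree $p$. A high degree is believed to lengthen the memory and to harm stability, but the size of these effects has been unknown. We determine the exchange rate between degree and width. For every $p\ge2$, the best excess risk in forecasting a Gaussian long memory (ARFIMA) process is $p^{-\Theta(m)}$, whereas models that are affine in their state cannot go below $e^{-O(\sqrt m)}$. The nonlinear recurrence therefore wins although the optimal forecast is linear. The upper bound is universal: in exact arithmetic, $O(1+\log(K/\epsilon)/\log p)$ units compute any bounded linear filter of length $K$ in real time with risk $\epsilon$. We also prove that the gain over linear models requires instability. Finally, we show that tensor rank one is rate-optimal at degree two, and that a growing degree cannot replace width when the rank is bounded.

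## 1 Introduction

A recurrent neural network (RNN) must keep everything it needs from the past in a fixed number of hidden units. This is hardest for long memory series, whose optimal forecasts weight the past by a power law. Many architectures respond by replacing the linear transition with a polynomial (Giles et al., 1990; Sutskever et al., 2011; Yu et al., 2017).

Qiu et al. (2021) unified these architectures as *tensor-power (TP) recurrent models*. They argued that a high degree is needed for long memory and causes instability, and they proposed real-valued, learnable degrees. Their forecasting experiments showed no benefit from a larger tensor rank, and they left an approximation theorem for future work. Two basic questions remain. *How much memory does a given degree provide? What does that memory cost in stability and in rank?*

We answer these questions in terms of forecasting risk.

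- A model of width $m$ and degree $p\ge2$ can compute arbitrary linear filters of length $p^{\Omega(m)}$ (*Thm. 1*).
- Forecasting an ARFIMA process with risk $\epsilon$ takes $\Theta(1+\log(1/\epsilon)/\log p)$ units, while every state-affine model needs $\Omega(\log^2(1/\epsilon))$ (*Thm. 2*).
- Any recurrent model that uses $o(\log^2(1/\epsilon))$ units must have superpolynomial sensitivity to its state (*Thm. 3*).
- Rank one suffices at degree two. At fixed width and rank, no choice of degree, even a learned one, drives the risk to zero (*Thm. 4*).

### 1.1 Related works

**Memory of recurrent models.** Zhao et al. (2020) and Qiu et al. (2021) study the autocovariance of the process that a network generates from noise. We study how well the network forecasts a given long memory process, which is the task in their experiments. Limits of stable recurrences appear in Miller and Hardt (2019), Li et al. (2021) and Wang et al. (2024).

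The closest result is by Song (2026), who proved the rate $e^{-\Theta(\sqrt m)}$ for linear-state kernels on the same target, and a risk floor for uniformly contractive models. That work does not cover noncontractive nonlinear models, and we show that they obey a different law. For general filters of length $K$, the realization of Hutter et al. (2021) uses about $K$ units. Linear models need this order even to approximate a delay (François et al., 2025).

**Polynomial RNNs.** Lizaire et al. (2026) analyze depth and rank in second-order RNNs. Without activations, one such layer is affine in its state, so it falls under our $e^{-O(\sqrt m)}$ lower bound. The improvement comes from multiplying hidden units by each other.

**Storing data in digits.** Digit encodings go back to Siegelmann and Sontag (1995) and Bartlett et al. (1998). They give fast approximation rates for functions of a fixed input (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Abadie et al., 2026). In our setting a new real number arrives at every step, and a polynomial cannot round exactly. We combine four classical devices:

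- Kronecker substitution (see Harvey, 2009);
- partitioned convolution (Gardner, 1995);
- the index map of Good (1958);
- logarithms computed by the arithmetic–geometric mean (AGM) (Brent, 1976).

Our lower bounds use the sign-pattern method of Warren (1968).

*Proofs not given in the main text are in the supplementary material.*

## 2 Preliminaries

This section fixes the forecasting task and the models.

**Notation.** Vectors and matrices are boldface, and time is a subscript. We write $[u]$ for the integer nearest to $u$. The positive constants $c,C$ may change from line to line. They are absolute in Thm. 1 and Sec. 4, and may depend on the memory parameter $d$ elsewhere.

### 2.1 Forecasting a long memory process

Let $(x_t)$ be a stationary real input and $y_t=\sum_{k\ge0}a_kx_{t-k}$ a target. The *risk* of an output sequence $(\hat y_t)$ is

$$
\mathcal R_t=\mathbb E\min\{1,(\hat y_t-y_t)^2\},\qquad \mathcal R=\limsup_{t\to\infty}\mathcal R_t .
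$$

**Definition 1 (ARFIMA task).** Fix $0<d<1/2$. The input is the centered Gaussian process with spectral density $|1-e^{i\omega}|^{-2d}/2\pi$. The target is $y_t=\mathbb E[x_{t+1}\mid x_s,\ s\le t]$.

This input has non-summable autocovariance. The coefficients of the target (Hosking, 1981), written as Beta integrals, are

$$
a_k=\frac{\sin \pi d}{\pi}\int_0^1 s^{k-d}(1-s)^d\,ds=O\big((k+1)^{-1-d}\big).\tag{1}
$$

We truncate the loss because rare inputs can send a polynomial to huge values. The truncation does not affect our rates if the output is clipped instead. Indeed, on this task, clipping at $\pm\log(1/\epsilon)$ turns $\mathcal R_t\le\epsilon$ into an ordinary excess mean squared error of $O(\epsilon\log^2(1/\epsilon))$.

### 2.2 Tensor-power recurrent model

A TP model of width $m$ and integer degree $p$ is

$$
\mathbf h_t=\mathcal G\cdot(1,x_t,\mathbf h_{t-1})^{\otimes p},\qquad \hat y_t=\langle\mathbf v,\mathbf h_t\rangle,\tag{2}
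$$

with a deterministic initial state $\mathbf h_0\in\mathbb R^m$. Because of the constant entry, the transition can be any polynomial map of degree at most $p$. The model has *rank one* if each unit is the $p$-th power of a single affine form. Let $\mathcal R^*(m,p)$ be the infimum of $\mathcal R$ over all models (2) on the ARFIMA task.

The real-degree model of Qiu et al. (2021), with rank $R$, is

$$
\mathbf h_t=\sum_{r=1}^R\phi_{p_t}\big(\mathbf W_r(1,x_t,\mathbf h_{t-1})\big)+\mathbf b,\qquad \phi_p(s)=\operatorname{sgn}(s)|s|^p,\tag{3}
$$

with $\phi_p(0)=0$ and a linear readout. The degree is either a constant or $p_t=\mathrm{MLP}(p_{t-1},\mathbf h_{t-1},x_t)$, where the MLP has ReLU, sigmoid or tanh activations.

**Examples.** A model is *state-affine* if $\mathbf h_t=\mathbf A(x_t)\mathbf h_{t-1}+\mathbf b(x_t)$ for measurable $\mathbf A,\mathbf b$, with a linear readout. This covers $p=1$, bilinear RNNs, and linear recurrences gated by the current input.

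## 3 Memory of TP recurrent model

We examine width and degree first, then stability, then rank.

### 3.1 Perspective from width and degree

The first result assumes nothing about the dependence of the input or the smoothness of the filter.

**Theorem 1 (Memory length is exponential in the width).** *Let $p,K\ge2$ and $0<\epsilon<1$. Let $(x_t)$ be strictly stationary with $\mathbb Ex_t^2\le1$, and let $y_t=\sum_{k<K}a_kx_{t-k}$ with $|a_k|\le1$. There is a degree-$p$ TP model of width*

$$
m\le C\Big(1+\frac{\log(K/\epsilon)}{\log p}\Big)
$$

*such that $\mathcal R_t\le\epsilon$ for all $t\ge C(K/\epsilon)^3$.*

For example, $O(\log K)$ quadratic units delay Gaussian white noise by $K$ steps to any fixed accuracy. The construction is given in Sec. 4. Our main theorem shows that it is optimal for the standard long memory process.

**Theorem 2 (Each unit is worth $\log p$).** *There are $c,C,m_0>0$, depending only on $d$, such that for all integers $p\ge2$ and $m\ge m_0$,*

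$$
p^{-Cm}\le\mathcal R^*(m,p)\le p^{-cm}.\tag{4}
$$

*The lower bound holds for all $m\ge1$. Every state-affine model of width $m$ has $\mathcal R\ge e^{-C\sqrt m}$ on the same task.*

Passing from degree one to degree two thus changes the rate from root-exponential to exponential. Beyond degree two, the relevant resource is the product $m\log p$. The upper bound uses only the decay in (1). It holds for every stationary input of finite variance and every filter with $a_k=O(k^{-1-d})$.

### 3.2 Perspective from stability analysis

We next ask whether a better architecture could obtain this gain stably. Consider any model $\mathbf h_t=F(\mathbf h_{t-1},x_t)\in\mathbb R^m$, $\hat y_t=G(\mathbf h_t)$, with measurable $F$ and $G$.

**Definition 2 (sensitivity).** The model has *sensitivity at most $\Gamma$ at level $\epsilon$* if there are a bounded set $\mathcal H\subset\mathbb R^m$ and $\gamma>0$ with $\gamma\operatorname{diam}\mathcal H\le\Gamma$ such that:

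1. $\mathbb P(\mathbf h_t\in\mathcal H)\ge3/4$ for infinitely many $t$.
2. Two runs started at $\mathbf h,\mathbf h'\in\mathcal H$, with the same inputs bounded by $\log(1/\epsilon)$, have outputs within $\gamma\|\mathbf h-\mathbf h'\|_2$ at all steps $0\le k\le1/\epsilon$.

The diameter makes $\Gamma$ invariant under rescaling of the state.

**Theorem 3 (Beating linear models requires instability).** *For sufficiently small $\epsilon$, every recurrent model with $\mathcal R\le\epsilon$ on the ARFIMA task and sensitivity at most $\Gamma$ at level $\epsilon$ satisfies*

$$
m\log(2+\Gamma/\epsilon)\ge c\log^3(1/\epsilon).
$$

A model with a linear readout that is contractive in the sense of Miller and Hardt (2019) admits $\gamma=\|\mathbf v\|_2$. If its readout and typical states have size $\epsilon^{-O(1)}$, it needs $\Omega(\log^2(1/\epsilon))$ units, whatever its activation. A TP model of width $O(\log(1/\epsilon)/\log p)$ must instead have $\Gamma\ge p^{\,c\log^2(1/\epsilon)}$.

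### 3.3 Perspective from tensor rank

**Theorem 4 (Rank one suffices at degree two, but a growing degree needs rank).** *On the ARFIMA task, the following hold for $0<\epsilon<1/2$.*

*(a) A rank-one TP model of degree two and width $C\log(1/\epsilon)$ has $\mathcal R\le\epsilon$.*

*(b) For every real $p\ne0,1$ and every finite $t_{\max}$, a rank-one model (3) of constant degree $p$ and width $C\log(1/\epsilon)$ has $\mathcal R_t\le\epsilon$ for $\epsilon^{-C}\le t\le t_{\max}$. The constant $C$ does not depend on $p$ or $t_{\max}$.*

*(c) Fix the width, the rank and the architecture of the MLP in (3). The infimum of $\mathcal R$ over all weights, initial states and degrees is positive.*

By (a) and Thm. 2, raising the rank at degree two saves at most a constant factor in width. This is consistent with the experiments of Qiu et al. (2021). On the other hand, $\mathcal R^*(m_0,p)\to0$ as $p\to\infty$, and (c) shows that model (3) cannot match this at bounded rank.

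## 4 Digit-register approach

We now prove Thm. 1. The model stores its unfinished future outputs as the digits of a few real numbers. One multiplication adds the contribution of a new input to all these digits, and rounding releases the leading digit.

The difficulty is precision. A number with $K$ digits must be rounded with an error exponentially small in $K$, using only about $\log K$ multiplications per time step. We achieve this by rounding many inputs together as one long integer.

### 4.1 Building blocks

Let $L$ be an integer larger than a suitable absolute constant, and put $M=2^L$. Lowering $p$ if necessary, assume $p\le M$. Set

$$
\ell=\lfloor\log_2p\rfloor,\qquad \mu=\lceil L/\ell\rceil .
$$

Our budget is $O(\mu)$ units.

A *routine* of length $s$ is a composition of $s$ quadratic maps $\mathbb R^w\to\mathbb R^w$, where $w$ is an absolute constant. A complex variable occupies two coordinates.

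Group the maps $\ell$ at a time and give each group its own $w$ units. This yields a degree-$p$ *pipeline*, which accepts an argument at every step and returns its value $\lceil s/\ell\rceil$ steps later. A routine of length $O(L)$ therefore costs $O(\mu)$ units and has latency $O(\mu)$. A delay of $T$ steps costs $T$ units.

**Lemma 1 (rounding).** *Let $P\ge n\ge2$ be integers. There are routines $\rho$ and $\chi$ of length $O(n+\log^3P)$ such that:*

*(a) $|\rho(u)-[u]|\le2^{-P}$ if $|u|\le2^n$ and $\operatorname{dist}(u,\mathbb Z)\le1/100$.*

*(b) $|\chi(u)-[u]|\le2^{-P}$ if $|u|\le2^n-1$ and $\operatorname{dist}(u,\frac12\mathbb Z)\ge2^{-n}$.*

*The routine $\rho$ consists of one affine map, then $O(\log P)$ copies of one routine of length $O(\log^2P)$, then $n+7$ squarings of one complex variable, and finally a routine of length $O(\log^2P)$.*

The cost of precision, $\log^3P$, is *added* to the number of bits $n$. It can therefore be shared among many inputs.

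**Lemma 2 (clocks).** *Each of the following sequences can be generated exactly, independently of the input, by $O(\mu)$ units:*

*(a) any real sequence of period $O(\ell L^2)$;*

*(b) any sequence that changes value $O(1)$ times per period, if the period is a power of two of size $2^{O(L)}$.*

The memory is held by the recursion

$$
S_t=g_t\,\Omega\,\big(S_{t-T}-\rho(S_{t-T})\big)+U_t,\qquad g_t=\mathbf 1\{(t\bmod 2E)\ge T\}.\tag{5}
$$

Here $\Omega$ is the base and $U_t$ is a *deposit*. The next lemma says that digit $k$ of a deposit is released $kT$ steps later.

**Lemma 3 (register).** *Let $\Omega\ge1000$ and $H,T,E$ be positive integers with $E\ge(H+1)T$, and put $\eta=\Omega^{-4E}$. Suppose $|\rho(u)-[u]|\le\eta$ whenever $|u|\le\Omega$ and $\operatorname{dist}(u,\mathbb Z)\le1/100$. Fix $t$ with $(t\bmod2E)\ge E$. Suppose that for $t-2E<s\le t$ there are integers $u_{s,k}$ with*

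$$
\Big|U_s-\sum_{k=0}^Hu_{s,k}\Omega^{-k}\Big|\le\eta,\qquad |u_{s,k}|\le\frac{\Omega}{1000(H+1)}.\tag{6}
$$

*Then, whatever the earlier deposits were,*

$$
\Big|\rho(S_t)-\sum_{k=0}^Hu_{t-kT,k}\Big|\le\eta .
$$

Run two copies of (5) with clocks offset by $E$, and switch between them with a square wave. The conclusion then holds at every $t$. We call this pair a *register*. If $T$ exceeds the latency of the pipeline for $\rho$, a register needs $O(T)$ units besides its clocks and has latency $O(T)$.

A register computes convolutions. For an integer signal $\xi$ and an integer filter $(b_k)_{0\le k<(H+1)T}$, deposit

$$
U_t=\sum_{r=0}^{T-1}\kappa_r\xi_{t-r},\qquad \kappa_r=\sum_{k=0}^Hb_{r+kT}\,\Omega^{-k}.\tag{7}
$$

Its digits are $u_{t,k}=\sum_rb_{r+kT}\xi_{t-r}$. If they satisfy (6), the register returns $\sum_kb_k\xi_{t-k}$ to within $\eta$.

Long computations will run on a slower clock. A *slow network* of even period $B$ consists of modules with states in $\mathbb R^w$. In one slow step, each module loads an affine function of the previous states of all modules and of external signals sampled once every $B$ steps. It then executes at most $B/2-1$ instructions. An instruction is a quadratic map, or raises a designated complex variable to the power $2^\ell$.

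**Lemma 4 (time sharing).** *Let $B=O(\ell L^2)$. A slow network with $O(\mu)$ modules and $O(1)$ distinct instruction lists can be simulated exactly by $O(\mu)$ units of degree $p$, at one slow step per $B$ time steps.*

### 4.2 Model description and proof of Theorem 1

Let $N=M^{15}$. Let $B$ be a power of two in $[C_0\ell L^2,2C_0\ell L^2)$, where $C_0$ is a large absolute constant. Note that $\mu B=O(L^3)$. We use two registers.

| Register | $\Omega$ | $H$ | $E$ | $(n,P)$ in Lemma 1 |
|---|---|---|---|---|
| fast | $N$ | $L^4$ | power of two in $[L^6,2L^6)$ | $(15L,\ L^8)$ |
| slow | $N^{2B}$ | $M$ | $M^2$ | $(30BL,\ M^3)$ |

In both rows $2^n=\Omega$ and, for large $L$,

$$
2^{-P}\le\Omega^{-4E-1}.\tag{8}
$$

The fast routines have length $O(L)$. Choose an *odd* loop length $T=O(\mu)$ exceeding their latency.

The slow register is a slow network. Its rounding routine contains $O(L)$ copies of a routine of length $O(L^2)$. For large $C_0$, one module executes $\ell$ of these copies. One module can also perform $(B/2-1)\ell$ of the $30BL+7$ squarings. The remaining parts take $O(1)$ further modules.

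Slow rounding is therefore a chain of $O(\mu)$ modules with $O(1)$ instruction lists. Choose a slow loop length $T'=O(\mu)$ exceeding its latency. Both registers satisfy the condition on $E$ in Lemma 3. By Lemmas 2 and 4, they cost $O(\mu)$ units together with their clocks.

**Step 1: quantize.** By averaging over $\theta\in[0,1]$, we can fix $\theta$ such that

$$
\mathbb P\big(\operatorname{dist}(M^3x_t+\theta,\tfrac12\mathbb Z)<1/N\big)\le4/N .
$$

Call time $t$ *good* if this event does not occur and $|x_t|\le M^2$. By Chebyshev's inequality, a time is bad with probability at most $2M^{-4}$.

Put $\xi_t=[M^3x_t+\theta]$. At good times $|\xi_t|\le M^6$, and a pipeline for the fast routine $\chi$ returns $\tilde\xi_t$ with $|\tilde\xi_t-\xi_t|\le2^{-L^8}$.

Steps 2–4 compute $\sum_kb_k\xi_{t-k}$ for arbitrary integers $|b_k|\le M^6$ that vanish outside $0\le k<M$. In these steps we assume that all times involved are good.

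**Step 2: pack and round.** Run

$$
Z_t=\mathbf 1\{t\not\equiv T \bmod B\}\,NZ_{t-T}+\tilde\xi_t ,
$$

which costs $O(\mu)$ units. Since $T$ and $B$ are coprime, $Z_{jB}=\sum_{i=0}^{B-1}N^i\tilde\xi_{jB-iT}$. This is within $N^B2^{-L^8}\le1/100$ of the integer

$$
X_j=\sum_{i=0}^{B-1}N^i\xi_{jB-iT},\qquad |X_j|\le2M^6N^{B-1}.
$$

A further copy of the slow rounding chain reduces the error to $2^{-M^3}$. Thus $B$ inputs are brought to full precision at once.

**Step 3: convolve the packed inputs.** Let $V_r$, $0\le r<M$, be integers with $|V_r|\le2M^6N^{B-1}$, to be chosen below. Apply (7) on the slow clock, with signal $X$ and filter $V$.

The digits are at most $4T'M^{12}N^{2B-2}$, which satisfies the bound in (6). Since $\sum_r|\kappa_r|\le N^{2B}/2$, the accuracy required in (6) follows from (8). The slow register therefore returns $\tilde Y_j$ within $N^{-8BM^2}$ of

$$
Y_j=\sum_rV_rX_{j-r}.
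$$

The value $\tilde Y_j$ appears at the same moment as $\tilde\xi_{jB+\Delta}$, where $\Delta=O(\mu B)$ does not depend on the filter.

**Step 4: unpack.** Put $\Lambda=\Delta+(B-1)T$. Call the lags $k<\Lambda+BT$ *near*. There are $O(L^3)$ of them, so they fit into the fast register through (7).

For the other lags, put $c_k=b_{k+\Lambda}$ if $k\ge BT$, and $c_k=0$ otherwise. Every integer is uniquely of the form $rB+eT$ with $0\le e<B$, and $c_{rB+eT}\neq0$ implies $0\le r<M$. Choose

$$
V_r=\sum_{e=0}^{B-1}c_{rB+eT}\,N^{B-1-e}.
$$

Then

$$
N^{-(2B-2)}Y_j=\sum_{r,e,i}c_{rB+eT}\;\xi_{(j-r)B-iT}\;N^{-(B-1+e-i)}.\tag{9}
$$

Using a periodic pulse, add $N^{-(2B-2)}\tilde Y_j$ to the fast deposit at time $jB+\Delta$. A term of (9) occupies digit $B-1+e-i$, which lies in $[0,2B-2]\subset[0,L^4]$. It is released at time

$$
jB+\Delta+(B-1+e-i)T=\big((j-r)B-iT\big)+(rB+eT)+\Lambda .
$$

This is the time of the sample plus its lag in $b$, as required. Each pair of a sample time and a lag occurs exactly once, because both have unique representations.

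It remains to check (6) for the fast register. For fixed $j$, each lag contributes at most one term to each digit of (9). The combined digits are therefore at most $(T+M)M^{12}\le N/(1000(L^4+1))$. The deposit error is at most $2TM^62^{-L^8}+N^{-8BM^2}$, which is at most $N^{-4E}$ by (8).

Hence the fast register returns $\sum_kb_k\xi_{t-k}$ with error below one. The result appears at time $t+D$, where $D=O(\mu)$ does not depend on the filter.

**Step 5: read out.** Take $L=\log_2(3K/\epsilon)+O(1)$ with $M\ge3K/\epsilon$. Set $a_k=0$ for $k\ge K$, and $b_k=[M^5a_{k+D}]$. Keep the last $D$ inputs in a delay line. Let $\hat y_t$ be $\sum_{k<D}a_kx_{t-k}$ plus $M^{-8}$ times the current output of the fast register.

At a good time $s$ we have $|a_{k+D}x_s-M^{-8}b_k\xi_s|\le3M^{-3}$. So $|\hat y_t-y_t|\le4M^{-2}$ if all times involved are good.

Every feedback loop that carries data is periodically multiplied by an exact zero. The computation at time $t$ therefore involves only the last $O(BM^2)\le M^3$ inputs. All of these are good with probability at least $1-2/M$. Hence $\mathcal R_t\le3/M\le\epsilon$ for $t>M^3$, and the width is $O(\mu)$. ∎

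**Remark.** A bad input may make the state enormous, but its effect is erased exactly within $M^3$ steps. This is why the guarantee holds for all time, even with unbounded inputs.

## 5 Discussion and concluding remarks

The results give a quantitative form to the picture proposed by Qiu et al. (2021). The degree does provide memory: the logarithm of the attainable accuracy is proportional to $m\log p$. The accompanying instability is necessary in every architecture with that efficiency.

These are statements about representation in exact arithmetic. Our weights have polynomially many digits in $1/\epsilon$, and we make no claim that gradient descent finds them. Two questions remain open. The sensitivity of our construction is not shown to match Thm. 3. For the real-degree model, the upper bound covers arbitrary finite horizons and the lower bound is qualitative, so its sharp rate in width and rank is unknown.

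## References

Abadie, V., Hutter, C., and Bölcskei, H. (2026). Recurrent neural networks approximate continuous functions. arXiv:2606.20325.

Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., and Starchenko, S. (2016). Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.*, 368.

Bartlett, P., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Brent, R. (1976). Fast multiple-precision evaluation of elementary functions. *J. ACM*, 23.

François, A., Orvieto, A., and Bach, F. (2025). An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287.

Gardner, W. (1995). Efficient convolution without input-output delay. *J. Audio Eng. Soc.*, 43.

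Giles, C. L., Sun, G.-Z., Chen, H.-H., Lee, Y.-C., and Chen, D. (1990). Higher order recurrent networks and grammatical inference. *NeurIPS*.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.

Good, I. J. (1958). The interaction algorithm and practical Fourier analysis. *J. Roy. Statist. Soc. B*, 20.

Harvey, D. (2009). Faster polynomial multiplication via multipoint Kronecker substitution. *J. Symbolic Comput.*, 44.

Hosking, J. (1981). Fractional differencing. *Biometrika*, 68.

Hutter, C., Gül, R., and Bölcskei, H. (2021). Metric entropy limits on recurrent neural network learning of linear dynamical systems. arXiv:2105.02556.

Li, Z., Han, J., E, W., and Li, Q. (2021). On the curse of memory in recurrent neural networks: Approximation and optimization analysis. *ICLR*.

Lizaire, M., Rizvi-Martel, M., Dupuis, É., and Rabusseau, G. (2026). On the role of depth in the expressivity of RNNs. *AISTATS*.

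Miller, J. and Hardt, M. (2019). Stable recurrent models. *ICLR*.

Olver, F., Lozier, D., Boisvert, R., and Clark, C., editors (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Qiu, H., Li, C., Weng, Y., Sun, Z., He, X., and Zhao, Q. (2021). On the memory mechanism of tensor-power recurrent models. *AISTATS*.

Siegelmann, H. and Sontag, E. (1995). On the computational power of neural nets. *J. Comput. System Sci.*, 50.

Song, Y. (2026). The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816.

Sutskever, I., Martens, J., and Hinton, G. (2011). Generating text with recurrent neural networks. *ICML*.

Wang, S., Li, Z., and Li, Q. (2024). Inverse approximation theory for nonlinear recurrent neural networks. *ICLR*.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.

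Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.

Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. *NeurIPS*.

Yu, R., Zheng, S., Anandkumar, A., and Yue, Y. (2017). Long-term forecasting using higher order tensor RNNs. arXiv:1711.00073.

Zhao, J., Huang, F., Lv, J., Duan, Y., Qin, Z., Li, G., and Tian, G. (2020). Do RNN and LSTM have long memory? *ICML*.

# Supplementary Material

## A Proofs for the construction

### A.1 Proof of Lemma 1

We may assume that $P$ exceeds a large absolute constant. Logarithms and roots are principal. Put $P_1=C_1P$ and $\kappa=2^{-P_1}$, with $C_1$ a large absolute constant.

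**Roots and reciprocals.** For complex $v$ with $|v-1|\le1/2$, iterate $s\leftarrow s(3-vs^2)/2$ from $s=1$. The residual $e=1-vs^2$ becomes $e^2(3+e)/4$, whose modulus is at most $|e|^2$. The iterates converge uniformly to a branch of $v^{-1/2}$, which equals $1$ at $v=1$. After $O(\log P_1)$ iterations, $vs$ and $s^2$ are within $O(\kappa)$ of $\sqrt v$ and $1/v$.

**Logarithms.** Let $\mathbb D=\{z:|z-1|\le1/10\}$. We compute $\log z$ on $\mathbb D$ to within $2^{-P}$ by a routine of length $O(\log^2P)$.

The classical expansion of the elliptic integral (Olver et al., 2010, Eqs. 19.8.5, 19.12.1 and 19.12.3) states that for $0<k<1$,

$$
\frac{\pi}{2\,\mathrm{AGM}(1,k)}=\sum_{j\ge0}c_jk^{2j}\big(\log(1/k)+d_j\big),
$$

where $c_0=1$, $d_0=\log4$, $0<c_j\le1$ and $0<d_j\le\log4$.

Let $(A_j,G_j)$ be the AGM iterates started at $(1,\kappa z)$, and let $(A_j^\circ,G_j^\circ)$ be those for $z=1$. The ratios $\alpha_j=A_j/A_j^\circ$ and $\beta_j=G_j/G_j^\circ$ start at $(1,z)$ and satisfy

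$$
\alpha_{j+1}=\frac{A_j^\circ\alpha_j+G_j^\circ\beta_j}{A_j^\circ+G_j^\circ},\qquad \beta_{j+1}=\sqrt{\alpha_j\beta_j}.\tag{10}
$$

They remain in $\mathbb D$, because both $\mathbb D$ and $\log\mathbb D$ are convex. For the latter, note that $f(\zeta)=\log(1+\zeta)$ satisfies $\operatorname{Re}(1+\zeta f''/f')=\operatorname{Re}\frac1{1+\zeta}>0$ on the unit disc.

The quotient $q_j=G_j/A_j$ obeys $q_{j+1}=2\sqrt{q_j}/(1+q_j)$. For $z=1$ this gives $\kappa^{2^{-j}}\le q_j\le1$. Since $|\beta_j/\alpha_j-1|\le2/9$, we have $|1-q_j|\le1/2$ for all $z\in\mathbb D$ once $j\ge\log_2P_1+3$. From then on,

$$
|1-q_{j+1}|=\frac{|1-\sqrt{q_j}|^2}{|1+q_j|}\le|1-q_j|^2 .
$$

Since $A_{j+1}/A_j=(1+q_j)/2$, the iterates converge uniformly, and $A_J$ has relative error $O(\kappa)$ for some $J=O(\log P_1)$. The expansion extends to $k=\kappa z$ by analytic continuation. Therefore

$$
\log z=\log\frac4\kappa-\frac{\pi}{2A_J^\circ\alpha_J}+O(P_1\kappa),\qquad \frac1{A_J^\circ}=O(P_1).
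$$

Evaluate (10) and $1/\alpha_J$ with the approximate roots above, treating $A_j^\circ,G_j^\circ$ as constants of the routine. Each map (10) has an absolute Lipschitz constant on a fixed neighborhood of $\mathbb D^2$. The total error is thus $P_1C^J\kappa=P_1^{O(1)}\kappa\le2^{-P}$, and the length is $O(\log^2P)$.

**Exponentials.** Use the logarithm routine with error $\eta_0=2^{-2P-20}$. Given $|u|\le2^n$, put $v=2\pi iu/2^{n+7}$, so that $|v|\le1/20$. Iterate $z\leftarrow z(1+v-\log z)$ from $z=1$, with the approximate logarithm.

The error $\delta=v-\log z$ satisfies $|\delta_{\rm new}|\le|\delta|^2+2\eta_0$. Hence $z$ stays in $\mathbb D$, and $|\delta|\le4\eta_0$ after $O(\log P)$ iterations. Squaring $n+7$ times gives

$$
\omega=\exp(2\pi iu+\delta'),\qquad|\delta'|\le2^{-P-11}.
$$

**Part (a).** If $|u-[u]|\le1/100$, then $\omega\in\mathbb D$. Return $u-\operatorname{Im}(\log\omega)/2\pi$, again with the approximate logarithm. The error is at most $2^{-P}$, and the routine has the stated structure.

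**Part (b).** Put $\vartheta=u-[u]$. Since $|\sin2\pi\vartheta|\ge4\cdot2^{-n}$, the number $s=\operatorname{Im}\omega/2$ has the sign of $\vartheta$ and satisfies $2^{-n}\le|s|\le1$.

Iterate $s\leftarrow s(3-s^2)/2$. This multiplies $|s|$ by at least $11/8$ while $|s|\le1/2$, and converges monotonically to $\operatorname{sgn}\vartheta$. So $O(n)$ iterations reach any fixed tolerance.

The two arcs

$$
\{(\cos2\pi\vartheta,\ \sin2\pi\vartheta,\ \pm1):\ 0\le\pm\vartheta\le1/2\}
$$

are compact and disjoint, and $\vartheta$ is a continuous function on their union. By the Stone–Weierstrass theorem, a fixed polynomial $f$ approximates it to within $1/200$. With a small enough fixed tolerance, $u-f(\operatorname{Re}\omega,\operatorname{Im}\omega,s)$ is within $1/100$ of $[u]$. Apply $\rho$ to this number. ∎

### A.2 Proof of Lemma 2

(a) Let $B$ be the period and $\zeta=e^{2\pi i/B}$. Since $B=O(\mu^2\ell^3)$ and $\ell^3=O(p-1)$, some $\nu=O(\mu)$ satisfies $\nu^2(p-1)\ge B$.

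Generate $\zeta^{at}$ and $\zeta^{b\nu t}$ for $0\le a,b<\nu$, together with $\zeta^{\nu^2t}$, by linear rotations. Every Fourier mode of period $B$ equals $\zeta^{at}\zeta^{b\nu t}(\zeta^{\nu^2t})^k$ for some such $a,b$ and some $0\le k\le p-2$. The desired sequence is therefore a polynomial of degree at most $p$ in these units.

(b) Let $2^q$ be the period and $\zeta=e^{2\pi i/2^q}$. The product $\prod_{j<q}(1+\zeta^{2^jt})/2$ equals $1$ if $2^q$ divides $t$, and $0$ otherwise. It is computed from $\zeta^t$ by a routine of length $O(L)$.

Use one such pulse train for each jump, with the appropriate phase, and accumulate the jumps in one linear unit. Initialize all units with their values in the periodic regime. ∎

### A.3 Proof of Lemma 3

Put $J=\lfloor(t\bmod2E)/T\rfloor$, so that $H\le J<2E$, and put $t_j=t-(J-j)T$. Then $g_{t_0}=0$ and $g_{t_j}=1$ for $1\le j\le J$. Set $u_{s,k}=0$ for $k>H$, and define

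$$
S_j^*=\sum_{i=0}^j\ \sum_{k\ge j-i}u_{t_i,k}\,\Omega^{j-i-k},\qquad I_j=\sum_{i=0}^ju_{t_i,j-i}.
$$

The coefficient of each power of $\Omega$ in $S_j^*$ has absolute value at most $\Omega/1000$. Thus $|I_j|\le\Omega/1000$ and $|S_j^*-I_j|\le1/500$. Moreover,

$$
S_{j+1}^*=\Omega(S_j^*-I_j)+\sum_ku_{t_{j+1},k}\Omega^{-k}.
$$

We claim that $e_j=|S_{t_j}-S_j^*|\le(3\Omega)^j\eta$. This holds for $j=0$ because $g_{t_0}=0$.

If it holds for $j$, then $e_j\le(3/\Omega)^{2E}\le1/200$. So $S_{t_j}$ is within $1/100$ of $I_j$, and $|\rho(S_{t_j})-I_j|\le\eta$. For $j<J$ it follows that

$$
e_{j+1}\le\Omega(e_j+\eta)+\eta\le(3\Omega)^{j+1}\eta .
$$

Finally, $I_J=\sum_{k\le H}u_{t-kT,k}$ because $J\ge H$. ∎

### A.4 Proof of Lemma 4

Give each module $w$ units $\mathbf z$ and $O(1)$ units $\mathbf f$. Let $\mathbf f_{t+1}$ list:

- the affine function to be loaded, evaluated at time $t$;
- all monomials of degree at most two in the module's $\mathbf z_t$;
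- the real and imaginary parts of the $2^\ell$-th power of its designated variable.

Let $\mathbf z_{t+1}=\mathbf C_t\mathbf f_t$, where $\mathbf C_t$ is a $B$-periodic matrix that vanishes for even $t$. The matrix $\mathbf C_1$ selects the load. The matrices $\mathbf C_3,\mathbf C_5,\dots,\mathbf C_{B-1}$ carry out the instructions, padded with identities. Then $\mathbf z_{jB}$ is the state after $j$ slow steps.

Modules with the same instruction list share $\mathbf C_t$. So only $O(1)$ periodic sequences are needed, and Lemma 2(a) supplies them. All updates have degree at most $p$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Two lemmas

For lags $0\le k_1<\dots<k_n=K$, let $\mathbf A=(a_{k_i+k_j})_{i,j}$, with $a_k$ from (1).

**Lemma 5.** *(a) If $k_i=i-1$, then $\lambda_{\min}(\mathbf A)\ge e^{-Cn}$.*

*(b) For every integer $q\ge1$, there are $n=q^2$ lags with $K\le e^{Cq}$ and $\lambda_{\min}(\mathbf A)\ge e^{-Cq}$.*

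*Proof.* Let $\mathbf u$ be a unit vector and $f(s)=\sum_iu_is^{k_i}$. By (1), $\mathbf u^\top\mathbf A\mathbf u\ge c\int_0^1f(s)^2(1-s)\,ds$.

Expanding in Legendre polynomials gives $\max_{[0,1]}f^2\le(K+1)^2\int_0^1f^2$. Removing the final interval of length $1/(2(K+1)^2)$ therefore loses at most half of $\int_0^1 f^2$. Hence $\mathbf u^\top\mathbf A\mathbf u\ge c(K+1)^{-2}\int_0^1f^2$.

The squared $L^2(0,1)$ distance from $s^{k_i}$ to the span of the other monomials is $\Pi_i^2/(2k_i+1)$, where

$$
\Pi_i=\prod_{j\ne i}\frac{|k_i-k_j|}{k_i+k_j+1}
$$

(Borwein and Erdélyi, 1995, Sec. 4.2). Some $i$ has $u_i^2\ge1/(K+1)$, so

$$
\lambda_{\min}(\mathbf A)\ge c(K+1)^{-4}\min_i\Pi_i^2 .
$$

In case (a), $\Pi_i\ge(i-1)!\,(n-i)!/(2n)^{n-1}\ge e^{-Cn}$.

In case (b), take $k_1=0$ and $k_{i+1}=\lceil e^{1/q}(k_i+1)\rceil$. Then $K\le4q^2e^q$. Consecutive numbers $k_i+\frac12$ have ratio at least $e^{1/q}$, so

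$$
\log\Pi_i\ge2\sum_{r\ge1}\log\tanh\frac r{2q}\ge4q\int_0^\infty\log\tanh s\,ds\ge-Cq .\qquad∎
$$

Now fix a recurrent model and a time $t$. The forecasts $\hat{\mathbf y}=(\hat y_{t+k_i})_i$ equal $\Psi_{\mathbf x}(\mathbf h_t)$, where the map $\Psi_{\mathbf x}$ is determined by the future inputs $\mathbf x=(x_{t+1},\dots,x_{t+K})$. All cubes below are axis-parallel.

**Lemma 6.** *Let $0<\sigma\le\lambda_{\min}(\mathbf A)/2$ and $0<\delta\le1/3$. Let $\mathcal H,\mathcal X$ be sets with $\mathbb P(\mathbf h_t\in\mathcal H,\ \mathbf x\in\mathcal X)\ge1/2$. Suppose that for every $\mathbf x\in\mathcal X$ and every cube $Q$ of side $10\sqrt n\,\sigma$, the set $\Psi_{\mathbf x}(\mathcal H)\cap Q$ is covered by $\mathcal N$ cubes of side $\delta\sigma$. If $\mathcal N(3\delta)^n\le1/4$, then*

$$
\max_i\mathcal R_{t+k_i}\ge\frac{\delta^2\sigma^2}{8n}.
$$

*Proof.* Since $|1-e^{i\omega}|^{-2d}\ge1/2$, we may write $x_s=x'_s+\zeta_s/2$, where $\zeta$ is standard Gaussian white noise independent of the Gaussian process $x'$.

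The variables $\zeta_{t-k_j}$ do not enter $\mathbf x$. They enter $\mathbf y=(y_{t+k_i})_i$ through the matrix $\mathbf A/2$. The conditional covariance of $\mathbf y$ given $\mathbf x$ therefore dominates $\sigma^2\mathbf I$. On an enlarged probability space, $\mathbf y=\mathbf y'+\sigma\mathbf g$, with $\mathbf g$ standard Gaussian and independent of $(\mathbf y',\mathbf x)$.

Condition on $(\mathbf y',\mathbf x)$ and center $Q$ at $\mathbf y'$. Suppose that

$$
\mathbf h_t\in\mathcal H,\qquad \mathbf x\in\mathcal X,\qquad \|\mathbf g\|_\infty\le4\sqrt n,\qquad \|\hat{\mathbf y}-\mathbf y\|_\infty\le\delta\sigma .
$$

Then $\hat{\mathbf y}\in\Psi_{\mathbf x}(\mathcal H)\cap Q$. So $\mathbf g$ lies in one of $\mathcal N$ cubes of side $3\delta$, which are determined by the conditioning. This has probability at most $\mathcal N(3\delta)^n\le1/4$.

Also $\mathbb P(\|\mathbf g\|_\infty>4\sqrt n)\le1/16$. Hence $\|\hat{\mathbf y}-\mathbf y\|_\infty>\delta\sigma$ with probability at least $1/8$. Some coordinate has such an error with probability at least $1/(8n)$. Since $\sigma\le a_0<1$, the claim follows. ∎

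### B.2 Proof of Theorem 2

**Upper bound.** By (1) and Minkowski's inequality, dropping the lags $k\ge K$ changes $y_t$ by $O(K^{-d})$ in $L^2$. Take $K=\lceil\epsilon^{-1/(2d)}\rceil$, rescale the input, and apply Thm. 1. This gives $\mathcal R\le C\epsilon$ with $C(1+\log(1/\epsilon)/\log p)$ units. For $m\ge m_0$, choose $\epsilon=p^{-c'm}$ with $c'$ small.

**Lower bounds.** We use the following form of Warren's theorem (Goldberg and Jerrum, 1995). Any $s\ge m$ polynomials of degree at most $D$ in $m$ real variables take at most $(8eDs/m)^m$ sign vectors in $\{-1,0,1\}^s$.

Take $\mathcal H=\mathbb R^m$, $\mathcal X=\mathbb R^K$ and $n\ge2m$. Suppose the coordinates of $\Psi_{\mathbf x}$ have degree at most $D$. Cut $Q$ into cells of side at most $\delta\sigma$, using at most $12\sqrt n/\delta$ thresholds in each coordinate.

The cell containing $\Psi_{\mathbf x}(\mathbf h)$ is determined by comparing its coordinates with these thresholds. So we may take $\mathcal N\le(300Dn^{3/2}/\delta)^m$. Clipping the output does not increase this count. With $\delta=(20000Dn^{3/2})^{-1}$,

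$$
\mathcal N(3\delta)^n\le(2700Dn^{3/2}\delta)^m\le1/4 .
$$

Lemma 6 applies at every $t$ and gives

$$
\mathcal R\ge c\,\lambda_{\min}(\mathbf A)^2D^{-2}n^{-4}.\tag{11}
$$

For a degree-$p$ TP model, use Lemma 5(a) with $n=2m$ and $D=p^{2m}$. Then (11) gives $\mathcal R\ge p^{-Cm}$.

For a state-affine model, $D=1$ for any choice of lags. Lemma 5(b) with $q=\lceil\sqrt{2m}\rceil$ then gives $\mathcal R\ge e^{-C\sqrt m}$. ∎

### B.3 Proof of Theorem 3

Use Lemma 5(b) with $q=\lfloor c_1\log(1/\epsilon)\rfloor$. Choose $c_1$ so small that $K\le1/\epsilon$ and $\sigma=\epsilon^{1/8}$ is admissible in Lemma 6. Put $\delta=\epsilon^{1/8}/3$.

Let $\mathcal X$ consist of the input vectors bounded by $\log(1/\epsilon)$. By the Gaussian tail bound, $\mathbb P(\mathbf x\notin\mathcal X)\le1/4$ for small $\epsilon$. Thus the probability hypothesis of Lemma 6 holds for infinitely many $t$.

A maximal $\delta\sigma/(2\gamma)$-separated subset of $\mathcal H$ has at most $(1+4\Gamma/(\delta\sigma))^m$ points. By Definition 2, $\Psi_{\mathbf x}(\mathcal H)$ is therefore covered by $\mathcal N\le(2+\Gamma/\epsilon)^m$ cubes of side $\delta\sigma$.

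If $\mathcal N(3\delta)^n\le1/4$, Lemma 6 would give $\mathcal R\ge\epsilon^{1/2}/(72q^2)>\epsilon$. Hence

$$
(2+\Gamma/\epsilon)^m>\tfrac14\,\epsilon^{-q^2/8}.
$$

Taking logarithms proves the theorem. ∎

## C Proof of Theorem 4

(a) Take the model of B.2 with $p=2$, where $\mu=O(\log(1/\epsilon))$. Each pipeline stage and each simulated module uses $O(1)$ products of affine forms. Each of the $O(1)$ sequences from Lemma 2(a) has the form $\operatorname{Re}\sum_{a<\nu}\zeta^{at}F_a$, with $F_a$ linear in the other rotations, and so uses $2\nu$ real products. The whole transition is thus a linear combination of $O(\mu)$ products of affine forms.

Since $4uv=(u+v)^2-(u-v)^2$, we can write

$$
\mathbf h_t=\mathbf J\mathbf s_t,\qquad (\mathbf s_t)_j=f_j(x_t,\mathbf h_{t-1})^2,
$$

with $O(\mu)$ affine forms $f_j$ and a matrix $\mathbf J$. By appending zero forms, we may assume that $\mathbf J$ is surjective, so that $\mathbf h_0=\mathbf J\mathbf s_0$ for some $\mathbf s_0$. The recurrence $(\mathbf s_t)_j=f_j(x_t,\mathbf J\mathbf s_{t-1})^2$ has rank one and produces the same outputs.

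(b) Start from the model in (a), with $\mathcal R_t\le\epsilon/2$ for $t\ge\epsilon^{-C}$. Replace each unit $f^2$ by the two units $\phi_p(1\pm\tau f)-1$. Wherever $f^2$ was used, use their sum divided by $p(p-1)\tau^2$, and match the initial values.

As $\tau\to0$, this expression converges to $f^2$ locally uniformly. Hence each output $\hat y_t$ converges for every input sequence. The loss is bounded, so each $\mathcal R_t$ converges. A sufficiently small $\tau$ works for all $t\le t_{\max}$.

(c) Treat $(\mathbf h_t,p_t)\in\mathbb R^{m+1}$ as the state, and use Lemma 5(a) with $n=m+2$. The coordinates of $\Psi_{\mathbf x}$ are definable in the real exponential field, jointly in the state, inputs, weights and degree. This structure is o-minimal (Wilkie, 1996).

In an o-minimal structure, any $s$ members of a fixed definable family of subsets of $\mathbb R^k$ produce at most $C's^k$ membership patterns, where $C'$ depends only on the family (Aschenbrenner et al., 2016). Apply this to the sets of states on which a coordinate of $\Psi_{\mathbf x}$ lies below a threshold.

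The grid of B.2 then gives $\mathcal N\le C''\delta^{-(m+1)}$, with $C''$ depending only on the architecture. Thus $\mathcal N(3\delta)^{m+2}\le1/4$ for some $\delta>0$ that depends only on the architecture. Lemma 6 gives a positive lower bound on $\mathcal R$, uniformly over all weights, initial states and degrees. ∎
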